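\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\frac{*}{}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gap}{gap}

\title{On the best constant in the Dini-Hadamard $\eps$-subdifferential formula for the difference of two functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} In this paper we consider a difference $f=g-h$ which is calm at a point of a Banach space $X$ with $\dim X\geq 2$. We assume that, at this point, $h$ is directionally approximately starshaped and its Dini-Hadamard $\eta$-subdifferential is spongiously gap-continuous for one given $\eta>0$. We show that the star-difference of the $(\eps+\eta)$-subdifferential of $g$ and the $\eta$-subdifferential of $h$ can be larger than the $\eps$-subdifferential of $f$, even for convex $g$. This disproves a formula of Bo\c{t} and Nechita. We then determine the least $c$ for which the star-difference is always contained in the $(\eps+c\eta)$-subdifferential of $f$. Without further assumptions $c=2$. For $h$ continuous near the point, $c$ is an explicit geometric constant of $X$. In dimension $n$ this constant is at least $2-2/n$, with equality whenever the norm satisfies Hlawka's inequality. It equals $2$ in $\ell_\infty^3$ and in every infinite dimensional space.

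\medskip
\noindent\textbf{Key Words.} Dini-Hadamard $\eps$-subdifferential, star-difference, gap-continuity, sponge, Hlawka's inequality

\medskip
\noindent\textbf{AMS subject classification.} 49J52, 46B20, 26B25

\section{Introduction}

In this paper we determine how accurately the \textit{Dini-Hadamard $\eps$-subdifferential} of a difference $f=g-h$ can be recovered from the subdifferentials of $g$ and $h$ under a gap-continuity assumption. The main result of Bo\c{t} and Nechita \cite[Theorem 9]{BN} asserts that
\begin{equation}\label{exact}
\partial^-_\eps f(\ox)=\partial^-_{\eps+\eta}g(\ox)\sd\partial^-_\eta h(\ox)\qquad\text{for all }\eps\geq0,
\end{equation}
where $\sd$ is the star-difference. It assumes that, at $\ox$, the functions $g$ and $h$ are \textit{directionally approximately starshaped}, $f$ is calm, and $\partial^-_\eta h$ is \textit{spongiously gap-continuous} for the index $\eta\geq0$ appearing in \eqref{exact}. (Statements and numbers from \cite{BN} refer to the arXiv version.) The assertion is correct for $\eta=0$. For $\eta>0$ we will see that it fails in every Banach space of dimension at least two. We therefore ask for the least $c\geq0$ such that the same assumptions guarantee
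\begin{equation}\label{incl}
\partial^-_{\eps+\eta}g(\ox)\sd\partial^-_\eta h(\ox)\subseteq\partial^-_{\eps+c\eta}f(\ox).
\end{equation}

We answer this question in every Banach space $X$. When $\dim X\geq2$, the least constant is $2$. When $h$ is in addition required to be continuous near $\ox$, the least constant is
\begin{equation}\label{kappa}
\kappa(X):=1+\sup\ \min_{1\leq i\leq m}\big(\|u-e_i\|-\|e_i\|\big),
\end{equation}
where the supremum runs over all ways of writing a unit vector $u$ as a finite sum $e_1+\dots+e_m$ of linearly independent vectors. In dimension $n$ one has $2-2/n\leq\kappa(X)\leq2$. The lower value is taken by all spaces which satisfy \textit{Hlawka's inequality}, the Euclidean ones among them. The upper value is taken by $\ell^3_\infty$, as well as by every infinite dimensional space. The upper estimates need no starshapedness of $g$. The lower estimate by $\kappa(X)$ holds even if $g$ is a continuous seminorm, $h$ is Lipschitz and positively homogeneous, and the gap between $\partial^-_\eta h(x)$ and $\partial^-_\eta h(0)$ vanishes for all $x$.

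Formulae of the type \eqref{exact} go back to Amahroq, Penot and Syam \cite{APS}, who worked with the Fr\'echet subdifferential and the gap-continuity of \cite{PenotGap}. Penot \cite{PenotDir} obtained an exact formula for the directional subdifferential from an approximate monotonicity condition, and Baias and Nechita \cite{BaN} treated a variant of the Dini-Hadamard subdifferential. These works give sufficient conditions for equality. We are not aware of an earlier determination of the constant in \eqref{incl}. The estimate $c\leq2$ comes from keeping track of $\eta$ in the argument of \cite[Theorem 8]{BN}. Our main contributions are the examples and the identification of $\kappa(X)$.

We proceed in the following order. Section 2 contains the definitions, a planar counterexample to \eqref{exact} and the sharp result for possibly discontinuous $h$. There we also show that \eqref{exact} becomes true if gap-continuity is required for \emph{every} $\eta>0$. In Section 3 we first evaluate $\kappa(X)$ and then prove that it is the best constant for continuous $h$. We close with consequences for the Fr\'echet subdifferential and for optimality conditions.

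\section{Preliminaries}

Throughout, $X\neq\{0\}$ is a real Banach space with dual $X^*$, unit sphere $S_X$ and open balls $B(x,\delta)$. The closed dual unit ball is $\overline B_{X^*}$, and $d(\cdot,K)$ is the distance to a set $K$. For $x^*\in X^*$ and a function $\varphi$ we write $x^*\leq\varphi$ if $\la x^*,x\ra\leq\varphi(x)$ for all $x\in X$. For $A,B\subseteq X^*$ put
\[
A\sd B:=\{x^*\in X^*:x^*+B\subseteq A\},\qquad \gap(A,B):=\inf\{\|a-b\|:a\in A,\ b\in B\},
\]
with $\inf\emptyset=+\infty$.

Let $\varphi:X\to\R\cup\{+\infty\}$ be finite at $x$. We denote by $d^-\varphi(x;u)$ and $d^+\varphi(x;u)$ the lower and the upper limit of $(\varphi(x+tv)-\varphi(x))/t$ as $t\downarrow0$ and $v\to u$. For $\gamma\geq0$ the \emph{Dini-Hadamard} and the \emph{Fr\'echet $\gamma$-subdifferentials} are
\begin{align*}
\partial^-_\gamma\varphi(x)&:=\{x^*\in X^*:x^*\leq d^-\varphi(x;\cdot)+\gamma\|\cdot\|\},\\
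\partial^F_\gamma\varphi(x)&:=\Big\{x^*\in X^*:\liminf_{\|v\|\to0}\frac{\varphi(x+v)-\varphi(x)-\la x^*,v\ra}{\|v\|}\geq-\gamma\Big\}.
\end{align*}
Both are taken to be empty outside $\dom\varphi$, and the index is omitted if $\gamma=0$. The second set is contained in the first. For convex $\varphi$ both equal $\partial\varphi(x)+\gamma\overline B_{X^*}$, where $\partial$ is the subdifferential of convex analysis. The function $\varphi$ is \emph{calm} at $x$ if $\varphi(y)-\varphi(x)\geq-C\|y-x\|$ for some $C$ and all $y$ near $x$. In this case $d^-\varphi(x;0)=0$.

\begin{definition}[see \cite{Treiman,NP,BN}]
(i) A set $S\subseteq X$ is a \emph{sponge} around $\ox$ if for each $u\neq0$ it contains $\ox+[0,\delta]\cdot B(u,\delta)$ for some $\delta>0$.

(ii) A mapping $T:X\rightrightarrows X^*$ is \emph{spongiously gap-continuous} at $\ox$ if for each $\alpha>0$ the set $\{x:\gap(T(\ox),T(x))<\alpha\}$ is a sponge around $\ox$. It is \emph{gap-continuous} at $\ox$ if these sets are neighborhoods of $\ox$.

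(iii) A function $h$ is \emph{directionally approximately starshaped} at $\ox\in\dom h$ if for all $\alpha>0$ and $u\in S_X$ there is $\delta>0$ such that
\begin{equation}\label{star}
h((1-t)\ox+tx)\leq(1-t)h(\ox)+th(x)+\alpha t(1-t)\|x-\ox\|\qquad\text{for all }t\in[0,1]
\end{equation}
whenever $x\in\ox+(0,\delta)\cdot B(u,\delta)$. It is \emph{approximately starshaped} at $\ox$ if for each $\alpha>0$ relation \eqref{star} holds for all $x$ near $\ox$.
\end{definition}

If $\dim X<\infty$, then $S_X$ is compact and so every sponge around $\ox$ is a neighborhood of $\ox$.

Whenever we write $f=g-h$, it is understood that $g,h:X\to\R\cup\{+\infty\}$, that $\ox\in\dom g\subseteq\dom h$ and that $f=+\infty$ outside $\dom g$. By \cite[Proposition 4]{BN}, one then always has
\begin{equation}\label{easy}
\partial^-_\eps f(\ox)\subseteq\partial^-_{\eps+\eta}g(\ox)\sd\partial^-_\eta h(\ox)\qquad\text{for all }\eps,\eta\geq0.
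\end{equation}
For $\eta\geq0$ we abbreviate the hypotheses on $h$ as follows:
\begin{itemize}
\item[$(G_\eta)$] $h$ is directionally approximately starshaped at $\ox$ and $\partial^-_\eta h$ is spongiously gap-continuous at $\ox$.
\end{itemize}
In all our examples $\ox=0$ and
\begin{equation}\label{zero}
\partial^F_\eta h(x)\cap\partial^F_\eta h(0)\neq\emptyset\qquad\text{for all }x\in X,
\end{equation}
so that both $\partial^F_\eta h$ and $\partial^-_\eta h$ are gap-continuous at $0$.

\begin{remark}\label{hom}
(a) Let $\varphi:X\to\R$ be positively homogeneous. Then $\varphi$ is approximately starshaped at $0$, and hence also directionally so. Since $d^-\varphi(0;\cdot)\leq\varphi$, the definitions give
\[
\partial^F_\gamma\varphi(0)=\partial^-_\gamma\varphi(0)=\{x^*\in X^*:x^*\leq\varphi+\gamma\|\cdot\|\}.
\]
This set is empty if $\varphi(u)=\varphi(-u)<-\gamma$ for some $u\in S_X$.

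(b) If $\psi\leq\varphi$ and $\psi(x)=\varphi(x)$, then $\partial^F_\gamma\psi(x)\subseteq\partial^F_\gamma\varphi(x)$.
\end{remark}

\begin{example}\label{plane}
On the Euclidean plane take $\eta>0$, $g=0$ and $h(x)=-\eta|x_1|$. As $h$ is $\eta$-Lipschitz, $0\in\partial^F_\eta h(x)$ for all $x$. Thus all assumptions of \cite[Theorem 9]{BN} are met at $0$. If $x^*\leq h+\eta\|\cdot\|$, then testing at $(\pm1,0)$ gives $x_1^*=0$, and testing at $(1,t)$ with $t\to0$ gives $x^*_2=0$. Hence $\partial^-_\eta h(0)=\{0\}$. For $\eps=0$ the right-hand side of \eqref{exact} is therefore the disc of radius $\eta$, whereas the left-hand side is $[-\eta,\eta]\times\{0\}$.

The proof in \cite{BN} passes from $\partial^-_\eta h$ to $\partial^-(h+\eta\|\cdot-\ox\|)$. These mappings agree at $\ox$, but need not agree elsewhere. In the present example the second one is empty at every point $(0,t)$ with $t\neq0$.
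\end{example}

To measure the failure of \eqref{exact}, put $A_\eta:=\partial^-_\eta h(\ox)$ and $\sigma_\eta(x):=\sup\{\la a,x\ra:a\in A_\eta\}$. When $A_\eta$ is nonempty and bounded, define
\[
D_\eta(h):=\sup_{u\in S_X}\big(d^+h(\ox;u)+\eta-\sigma_\eta(u)\big).
\]

\begin{lemma}\label{defect}
Let $\eps,\eta,r\geq0$. Suppose that $A_\eta$ is nonempty and bounded, that $D_\eta(h)\leq r$ and that $f=g-h$ is calm at $\ox$. Then $\partial^-_{\eps+\eta}g(\ox)\sd A_\eta\subseteq\partial^-_{\eps+r}f(\ox)$.
\end{lemma}

\begin{proof}
Let $x^*+A_\eta\subseteq\partial^-_{\eps+\eta}g(\ox)$ and $u\in S_X$. Then
\[
d^-g(\ox;u)\geq\la x^*,u\ra+\sigma_\eta(u)-\eps-\eta\qquad\text{and}\qquad d^+h(\ox;u)\leq\sigma_\eta(u)-\eta+r.
\]
Both bounds are finite, and subtracting them gives $d^-f(\ox;u)\geq\la x^*,u\ra-\eps-r$. Positive homogeneity covers the other nonzero directions, and calmness covers the direction $0$.
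\end{proof}

The last step in the next proof is the one used in \cite[Lemma 6 and Theorem 8]{BN}.

\begin{lemma}\label{basic}
Let $\eta\geq0$ and let $h$ satisfy $(G_\eta)$. Then
\[
h'(u):=\lim_{t\downarrow0}\frac{h(\ox+tu)-h(\ox)}{t}
\]
exists in $\R$ for every $u\in X$, the set $A_\eta$ is nonempty and bounded, and $D_\eta(h)\leq2\eta$.
\end{lemma}

\begin{proof}
We may assume that $\ox=0$ and $h(0)=0$. Fix $u\in S_X$ and $\alpha>0$. Choose $\delta>0$ such that every $x\in(0,\delta)\cdot B(u,\delta)$ satisfies \eqref{star} and $\gap(A_\eta,\partial^-_\eta h(x))<\alpha$. In particular, $A_\eta\neq\emptyset$ and $h$ is finite at these points.

By \eqref{star}, $h(ru)/r\leq h(su)/s+\alpha$ for $0<r\leq s<\delta$. So the upper limit of $h(ru)/r$ as $r\downarrow0$ is less than $+\infty$ and exceeds the lower limit by at most $\alpha$. The lower limit is at least $\la a,u\ra-\eta$ for every $a\in A_\eta$. As $\alpha$ is arbitrary, $h'(u)$ exists in $\R$ and $\sigma_\eta(u)\leq h'(u)+\eta$. The uniform boundedness principle shows that $A_\eta$ is bounded, so $\sigma_\eta$ is continuous.

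For $x$ as above, letting $t\uparrow1$ in \eqref{star} gives $d^-h(x;-x)\leq-h(x)+\alpha\|x\|$. Take $x^*\in\partial^-_\eta h(x)$ at distance less than $\alpha$ from $A_\eta$. Then
\[
h(x)\leq\la x^*,x\ra+(\eta+\alpha)\|x\|\leq\sigma_\eta(x)+(\eta+2\alpha)\|x\|.
\]
Thus $d^+h(0;u)\leq\sigma_\eta(u)+\eta+2\alpha$, and it remains to let $\alpha\downarrow0$.
\end{proof}

\begin{theorem}\label{two}
Let $\eps,\eta\geq0$.

(a) If $h$ satisfies $(G_\eta)$ and $f=g-h$ is calm at $\ox$, then \eqref{incl} holds with $c=2$.

(b) If $\dim X\geq2$ and $\eta>0$, then there are positively homogeneous $g,h:X\to\R$, with $g$ Lipschitz and $h$ lower semicontinuous, such that \eqref{zero} holds, $f=g-h$ is calm at $0$ and \eqref{incl} fails at $0$ for every $c\in[0,2)$.
\end{theorem}

\begin{proof}
(a) Combine Lemmas \ref{defect} and \ref{basic}.

(b) Take linearly independent $e_1,e_2$ with $u:=e_1+e_2\in S_X$. Put $h(x):=-\eta\|x\|$ on $\R e_1\cup\R e_2$ and $h(x):=\eta\|x\|$ elsewhere. This function is lower semicontinuous. Moreover, $0\in\partial^F_\eta h(x)$ for all $x$: on the two lines this follows from Remark \ref{hom}(b), and off them $h$ is locally $\eta$-Lipschitz. By Remark \ref{hom}(a), the elements of $A_\eta$ have norm at most $2\eta$ and vanish at $e_1$ and $e_2$. Hence $\sigma_\eta(\pm u)=0$.

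For $g:=\sigma_\eta-(\eps+\eta)\|\cdot\|$ we have $A_\eta\subseteq\partial^-_{\eps+\eta}g(0)$, so the left-hand side of \eqref{incl} contains $0$. Further, $f\geq-(\eps+2\eta)\|\cdot\|$, with equality at $\pm u$. Thus $f$ is calm at $0$ and the right-hand side of \eqref{incl} is empty for $c<2$.
\end{proof}

The exact formula is restored if one asks for gap-continuity at all positive indices.

\begin{corollary}\label{all}
Let $h$ satisfy $(G_\mu)$ for every $\mu>0$, and let $f=g-h$ be calm at $\ox$. Then \eqref{exact} holds for every $\eta\geq0$.
\end{corollary}

\begin{proof}
Fix $u\in S_X$. By Lemma \ref{basic}, each $A_\mu$ with $\mu>0$ is weak$^*$-compact, and the sets
\[
\{a\in A_\mu:\la a,u\ra\geq d^+h(\ox;u)-\mu\}
\]
are nonempty. They are weak$^*$-compact and shrink as $\mu\downarrow0$. A common element $a$ belongs to $A_0$ and satisfies $\la a,u\ra\geq d^+h(\ox;u)$. For every $\eta\geq0$ the bounded set $A_\eta$ contains $a+\eta\overline B_{X^*}$, whence $\sigma_\eta(u)\geq d^+h(\ox;u)+\eta$. So $D_\eta(h)\leq0$, and the claim follows from Lemma \ref{defect} and \eqref{easy}.
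\end{proof}

\begin{remark}
(a) Since $(G_0)$ implies $(G_\mu)$ for all $\mu>0$, Corollary \ref{all} contains \cite[Theorem 8]{BN}, without the starshapedness of $g$. It also justifies the use of \eqref{exact} in \cite[Corollaries 11 and 12]{BN}.

(b) If $X=\R$ and $(G_\eta)$ holds, then $d^-h(\ox;u)=d^+h(\ox;u)=h'(u)$ for $u=\pm1$, and $A_\eta=[-h'(-1)-\eta,\,h'(1)+\eta]$. Hence $D_\eta(h)=0$. So \cite[Theorem 9]{BN} is valid in $X$ precisely when $\dim X=1$.
\end{remark}

\section{The best constant for the difference with a continuous function}

The function $h$ in Theorem \ref{two}(b) has jumps. In this section we show that excluding them changes the best constant from $2$ to the number $\kappa(X)$ in \eqref{kappa}.

\begin{definition}
A \emph{splitting} of $u\in S_X$ is a finite linearly independent family $e_1,\dots,e_m$ with sum $u$. Its \emph{value} is $\min_i(\|u-e_i\|-\|e_i\|)$.
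\end{definition}

Thus $\kappa(X)-1$ is the supremum of the values of all splittings of unit vectors. The triangle inequality gives $0\leq\kappa(X)\leq2$. Recall that $X$ satisfies \emph{Hlawka's inequality} if
\begin{equation}\label{hlawka}
\|x+y\|+\|y+z\|+\|z+x\|\leq\|x\|+\|y\|+\|z\|+\|x+y+z\|\qquad\text{for all }x,y,z\in X.
\end{equation}
This is the case for Hilbert spaces, for $\ell_p^n$ with $1\leq p\leq2$ and for all two-dimensional spaces (see \cite[Sections 1--3]{MN}). The \emph{modulus of smoothness} of $X$ is
\[
\rho_X(\tau):=\sup\{\tfrac12(\|u+e\|+\|u-e\|)-1:u\in S_X,\ \|e\|\leq\tau\}.
\]

\begin{proposition}\label{values}
Let $n\geq1$ be an integer.

(a) If $\dim X\geq n$, then $\kappa(X)\geq2-2/n$. In particular, $\kappa(X)=2$ if $\dim X=\infty$.

(b) If $\dim X=n$ and $X$ satisfies \eqref{hlawka}, then $\kappa(X)=2-2/n$.

(c) If $\dim X=n$, then $\kappa(X)\leq2-2/n+2\rho_X(2/n)$.

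(d) If $X$ contains $\ell^3_\infty$ isometrically, then $\kappa(X)=2$.
\end{proposition}

\begin{proof}
(a) Choose linearly independent $u,w_1,\dots,w_{n-1}$ with $u\in S_X$, and put $w_n:=-\sum_{i<n}w_i$. For $t>0$ the vectors $e_i:=u/n+tw_i$ have sum $u$ and span an $n$-dimensional space, so they form a splitting. Its value tends to $1-2/n$ as $t\downarrow0$.

(b) For arbitrary vectors $e_1,\dots,e_m$ with sum $u$ one has
\begin{equation}\label{polygon}
\sum_{i=1}^m\|u-e_i\|\leq\sum_{i=1}^m\|e_i\|+(m-2)\|u\|.
\end{equation}
This is one of the inequalities of Djokovi\'c \cite{Dj} and of Smiley and Smiley \cite{SS}, and we recall the induction. The case $m=1$ is trivial. For $m\geq2$, add \eqref{polygon} for the family $e_1,\dots,e_{m-2},e_{m-1}+e_m$ to \eqref{hlawka} for $e_{m-1}$, $e_m$ and $u-e_{m-1}-e_m$.

A splitting has $m\leq n$ members. By \eqref{polygon}, its value is at most $(m-2)/m\leq1-2/n$. Together with (a) this proves the claim.

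(c) Given a splitting of $u$, take $u^*\in X^*$ with $\|u^*\|=\la u^*,u\ra=1$ and an index $i$ with $\la u^*,e_i\ra\geq1/n$. For some $t\in(0,1]$ the vector $e:=te_i$ satisfies $\la u^*,e\ra+\|e\|=2/n$. Then $\|e\|\leq2/n$ and
\[
\|u-e_i\|-\|e_i\|\leq\|u-e\|-\|e\|\leq2+2\rho_X(2/n)-\|u+e\|-\|e\|\leq1-2/n+2\rho_X(2/n).
\]

(d) The vectors $(-1,1,1)$, $(1,-1,1)$, $(1,1,-1)$, which are the usual counterexample to \eqref{hlawka}, form a splitting of $(1,1,1)$ with value $1$.
\end{proof}

We now prove the upper estimate. The idea is that $\sigma_\eta$ is the sublinear hull of $h'+\eta\|\cdot\|$. Each $u$ is therefore a sum of vectors at which these two functions almost agree, and continuity lets us compare $h'(u)$ with the value of $h'$ at any one of these vectors.

\begin{theorem}\label{upper}
Let $\eps,\eta\geq0$. Suppose that $h$ satisfies $(G_\eta)$ and is finite and continuous on a neighborhood of $\ox$. Then $D_\eta(h)\leq\kappa(X)\eta$. Consequently, if $f=g-h$ is calm at $\ox$, then
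\[
\partial^-_\eps f(\ox)\subseteq\partial^-_{\eps+\eta}g(\ox)\sd\partial^-_\eta h(\ox)\subseteq\partial^-_{\eps+\kappa(X)\eta}f(\ox).
\]
\end{theorem}

\begin{proof}
The inclusions follow from the bound on $D_\eta(h)$, by \eqref{easy} and Lemma \ref{defect}. If $\dim X=\infty$, that bound is given by Lemma \ref{basic} and Proposition \ref{values}(a). So let $\dim X<\infty$. We assume that $\ox=0$ and $h(0)=0$, and write $\sigma:=\sigma_\eta$.

Given $\alpha>0$, choose an open ball $U$ around $0$ on which $h$ is continuous and $\gap(A_\eta,\partial^-_\eta h(\cdot))<\alpha$. Put $q:=\sigma+(\eta+\alpha)\|\cdot\|$. For $z\in U$ there is $z^*\in\partial^-_\eta h(z)$ within $\alpha$ of $A_\eta$, whence
\[
d^-h(z;-v)\geq-\la z^*,v\ra-\eta\|v\|\geq-q(v)\qquad\text{for all }v\in X.
\]
Let $x,y\in U$ and $v:=y-x$. The function $t\mapsto h(y-tv)+tq(v)$ is continuous on $[0,1]$ and has a nonnegative lower right Dini derivative on $[0,1)$. It is therefore nondecreasing, which gives $h(y)-h(x)\leq q(y-x)$.

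In particular, $h$ is Lipschitz on $U$. So the function $h'$ from Lemma \ref{basic} coincides with both $d^-h(0;\cdot)$ and $d^+h(0;\cdot)$. Applying the last inequality to $tx$ and $ty$, and letting first $t\downarrow0$ and then $\alpha\downarrow0$, we obtain
\begin{equation}\label{mv}
h'(y)-h'(x)\leq\sigma(y-x)+\eta\|y-x\|\qquad\text{for all }x,y\in X.
\end{equation}

Put $F:=h'+\eta\|\cdot\|$, so that $A_\eta=\{x^*:x^*\leq F\}$. We claim that
\begin{equation}\label{hull}
\sigma(x)=\inf\Big\{\sum_{i=1}^mF(e_i):m\geq1,\ \sum_{i=1}^me_i=x\Big\}.
\end{equation}
Indeed, the right-hand side is a sublinear function lying between $\sigma$ and $F$. It is the supremum of its linear minorants, and these belong to $A_\eta$. So it does not exceed $\sigma$.

For $x=u\in S_X$ the infimum in \eqref{hull} may be restricted to splittings, by Carath\'eodory's argument. Suppose that $\sum_i\lambda_ie_i=0$ is a nontrivial relation. We can choose its sign so that some $\lambda_i$ is negative and $\sum_i\lambda_iF(e_i)\leq0$. This is clear if both signs occur among the $\lambda_i$. Otherwise take all $\lambda_i\leq0$ and use $F(e_i)\geq\la a,e_i\ra$ for some $a\in A_\eta$. Now replace $e_i$ by $(1+s\lambda_i)e_i$, where $s:=\min\{-1/\lambda_i:\lambda_i<0\}$. The sum is still $u$, the quantity $\sum_iF(e_i)$ has not increased, and one vector is zero and can be dropped. After finitely many steps we reach a splitting.

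Finally, let $u\in S_X$ and $\alpha>0$, and choose a splitting of $u$ with $\sum_jF(e_j)\leq\sigma(u)+\alpha$. Since $\sigma(u-e_i)\leq\sum_{j\neq i}F(e_j)$, relation \eqref{mv} yields, for every $i$,
\begin{align*}
h'(u)&\leq h'(e_i)+\sigma(u-e_i)+\eta\|u-e_i\|\\
&\leq\sum_jF(e_j)+\eta\big(\|u-e_i\|-\|e_i\|\big).
\end{align*}
Taking the minimum over $i$ gives $h'(u)\leq\sigma(u)+\alpha+(\kappa(X)-1)\eta$. Letting $\alpha\downarrow0$ finishes the proof.
\end{proof}

For the lower estimate we have to make the last inequalities nearly sharp for a prescribed splitting. A minimum of linear functionals has the right values, but its concave kinks may destroy gap-continuity. We remove them by the standard log-sum-exp smoothing, with a parameter proportional to $\|x\|$ so as to preserve homogeneity. No smoothness of the norm is needed.

\begin{lemma}\label{block}
Let $e_1,\dots,e_m$, with $m\geq2$, be a splitting of $u\in S_X$, and let $K$ be the convex cone they generate. Let $e_1^*,\dots,e_m^*\in X^*$ be biorthogonal to them, let $M\geq2\max_i\|e_i\|\|e_i^*\|$ and let $\theta\in(0,1)$. Then there is a positively homogeneous $(M+1)$-Lipschitz function $\varphi:X\to\R$ such that

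(i) $\varphi(e_i)\leq-\|e_i\|$ for all $i$;

(ii) $\varphi(u)\geq\min_i(\theta\|u-e_i\|-\|e_i\|)-(1-\theta)$;

(iii) for every $x\neq0$ there is $a\in\partial^F_1\varphi(x)$ with $a\leq Md(\cdot,K)$.
\end{lemma}

\begin{proof}
Choose $b_i\in X^*$ with $\|b_i\|=\theta$ and $\la b_i,u-e_i\ra=\theta\|u-e_i\|$, and put
\[
a_i:=-\big(\|e_i\|+\la b_i,e_i\ra\big)e_i^*,\qquad y_i^*:=a_i+b_i.
\]
The number in parentheses lies in $[0,2\|e_i\|]$. Thus $\|a_i\|\leq M$ and $a_i$ is nonpositive on $K$, which implies $a_i\leq Md(\cdot,K)$. Since $\la e_i^*,u-e_i\ra=0$, we also have
\begin{equation}\label{yi}
\la y_i^*,e_i\ra=-\|e_i\|,\qquad\la y_i^*,u\ra=\theta\|u-e_i\|-\|e_i\|.
\end{equation}

On $\R^m\times(0,\infty)$ consider the smooth, positively homogeneous function
\[
\Phi(s,\tau):=-\tau\log\sum_{i=1}^m\exp(-s_i/\tau).
\]
It satisfies $\min_is_i-\tau\log m\leq\Phi(s,\tau)\leq\min_is_i$. Its partial derivatives $\lambda_i:=\partial\Phi/\partial s_i$ are positive with sum $1$, and $\partial\Phi/\partial\tau=\sum_i\lambda_i\log\lambda_i\in[-\log m,0]$. With $\beta:=(1-\theta)/\log m$ define $\varphi(0):=0$ and
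\[
\varphi(x):=\Phi\big(\la y_1^*,x\ra,\dots,\la y_m^*,x\ra,\beta\|x\|\big)\qquad\text{for }x\neq0.
\]
The bounds on $\Phi$, together with \eqref{yi}, give (i) and (ii). They also give continuity at $0$. The bounds on the derivatives give the Lipschitz constant $(M+\theta)+\beta\log m=M+1$.

Fix $x\neq0$, evaluate the $\lambda_i$ at the corresponding point and put $a:=\sum_i\lambda_ia_i$. Then $a\leq Md(\cdot,K)$. As $\Phi$ is differentiable and its arguments are Lipschitz functions of $x$,
\begin{align*}
\varphi(x+v)-\varphi(x)&=\sum_i\lambda_i\la a_i+b_i,v\ra+\beta\Big(\sum_i\lambda_i\log\lambda_i\Big)\big(\|x+v\|-\|x\|\big)+o(\|v\|)\\
&\geq\la a,v\ra-\theta\|v\|-(1-\theta)\|v\|+o(\|v\|).
\end{align*}
This proves (iii).
\end{proof}

\begin{theorem}\label{lower}
Let $\eps\geq0$, $\eta>0$ and $0\leq c<\kappa(X)$. Then there are a continuous seminorm $g$ and an even, positively homogeneous Lipschitz function $h$ on $X$ such that \eqref{zero} holds and
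\[
0\in\partial^-_{\eps+\eta}g(0)\sd\partial^-_\eta h(0),\qquad\text{while}\qquad\partial^-_{\eps+c\eta}(g-h)(0)=\emptyset.
\]
\end{theorem}

\begin{proof}
It suffices to treat $\eta=1$, since a pair for the parameters $(\eps/\eta,1)$ can be multiplied by $\eta$. Choose a splitting $e_1,\dots,e_m$ of a unit vector $u$ with value greater than $c-1$. A splitting with one member has value $-1$, so $m\geq2$. Apply Lemma \ref{block} with $\theta$ so close to $1$ that $\varphi(u)>c-1$. Put $z^*:=\sum_i\|e_i\|e_i^*$ and $L:=M+1+\eps$, and define
\begin{gather*}
p(x):=\max_{s=\pm1}\big(L\la z^*,sx\ra+Md(sx,K)\big),\qquad\psi(x):=L\la z^*,x\ra+\varphi(x),\\
h(x):=\max\{p(x)-\|x\|,\ \psi(x),\ \psi(-x)\}.
\end{gather*}
The function $p$ is a continuous seminorm, and $h$ is even, positively homogeneous and Lipschitz. Since $p\leq h+\|\cdot\|$, Remark \ref{hom}(a) shows that every $x^*\leq p$ belongs to $A_1=\partial^F_1h(0)$. In particular, $A_1$ contains $0$ and $Lz^*$.

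To verify \eqref{zero}, it is enough to find, for each $x\neq0$, some $x^*\in\partial^F_1h(x)$ with $x^*\leq p$. We use Remark \ref{hom}(b). If $h(x)=p(x)-\|x\|$, any $x^*\in\partial p(x)$ will do. If $h(x)=\psi(sx)$ with $s=\pm1$, take $a\in\partial^F_1\varphi(sx)$ as in Lemma \ref{block}(iii) and put $x^*:=s(Lz^*+a)$. Then $x^*\in\partial^F_1h(x)$, and
\[
\la x^*,v\ra\leq L\la z^*,sv\ra+Md(sv,K)\leq p(v)\qquad\text{for all }v\in X.
\]

Next we compute $\sigma_1(u)$. For every $i$ we have
\[
p(e_i)=L\|e_i\|,\qquad\psi(e_i)\leq(L-1)\|e_i\|,\qquad\psi(-e_i)\leq(M+1-L)\|e_i\|\leq0.
\]
Hence $\sigma_1(e_i)\leq h(e_i)+\|e_i\|=L\|e_i\|$, and so $\sigma_1(u)\leq L\sum_i\|e_i\|=L\la z^*,u\ra=:N$. Equality holds because $Lz^*\in A_1$. Thus
\begin{equation}\label{atu}
\sigma_1(u)=N\geq L>1+\eps\qquad\text{and}\qquad h(u)\geq\psi(u)>N+c-1.
\end{equation}

The set $A_1$ is symmetric and bounded, so $\sigma_1$ is a continuous seminorm. Take $u^*\in X^*$ with $\|u^*\|=\la u^*,u\ra=1$ and define the continuous seminorm
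\[
g(x):=\sigma_1\Big(x-\frac{1+\eps}{N}\la u^*,x\ra u\Big).
\]
Then $\sigma_1(x)\leq g(x)+(1+\eps)|\la u^*,x\ra|\leq g(x)+(1+\eps)\|x\|$ for all $x$, which means that $A_1\subseteq\partial^-_{\eps+1}g(0)$. On the other hand, $g(u)=N-1-\eps$. By \eqref{atu} and evenness, $(g-h)(u)=(g-h)(-u)<-(\eps+c)$. So $\partial^-_{\eps+c}(g-h)(0)$ is empty by Remark \ref{hom}(a).
\end{proof}

Theorems \ref{upper} and \ref{lower} together give our main result.

\begin{corollary}\label{main}
Fix $\eps\geq0$, $\eta>0$ and $c\geq0$. The following statements are equivalent:

(i) $c\geq\kappa(X)$;

(ii) \eqref{incl} holds whenever $h$ satisfies $(G_\eta)$ and is finite and continuous near $\ox$, and $f=g-h$ is calm at $\ox$;

(iii) \eqref{incl} holds at $\ox=0$ whenever $g$ is a continuous seminorm and $h$ is an even, positively homogeneous Lipschitz function satisfying \eqref{zero}.
\end{corollary}

For instance, the best constant is $1$ in every normed plane. In dimension three it is $4/3$ for $\ell_1^3$ and $\ell_2^3$, and $2$ for $\ell_\infty^3$.

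The functions in Theorem \ref{lower} depend on $c$. In infinite dimensions there is room to place infinitely many of these constructions in separated cones, and then a single Lipschitz pair attains the constant $2$.

\begin{theorem}\label{attained}
Let $\dim X=\infty$, $\eps\geq0$ and $\eta>0$. Then there are even, positively homogeneous Lipschitz functions $g,h:X\to\R$ such that \eqref{zero} holds, $0\in\partial^-_{\eps+\eta}g(0)\sd\partial^-_\eta h(0)$, and $\partial^-_\gamma(g-h)(0)=\emptyset$ for all $\gamma\in[0,\eps+2\eta)$.
\end{theorem}

\begin{proof}
Again let $\eta=1$. The space $X$ contains a basic sequence of unit vectors (see \cite[Chapter V]{Diestel}). Its coefficient functionals extend to $X$ with norms bounded by some $C\geq1$. Label the vectors as $z_k$ and $x_{k,i}$, where $k\geq2$ and $1\leq i\leq k$, and the functionals as $z_k^*$ and $x_{k,i}^*$. Put
\[
w_k:=\sum_{i=1}^k(z_k+x_{k,i}),\qquad u_k:=\frac{w_k}{\|w_k\|},\qquad e_{k,i}:=\frac{z_k+x_{k,i}}{\|w_k\|}.
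\]
From $\la z_k^*,w_k\ra=k$ we get $\|w_k\|\geq k/C$, and so $\|e_{k,i}\|\leq2C/k$. The vectors $e_{k,1},\dots,e_{k,k}$ form a splitting of $u_k$ with biorthogonal functionals $\|w_k\|x^*_{k,i}$. Lemma \ref{block}, applied with $M:=4C$ and $\theta:=1-1/k$, provides cones $K_k$ and $(M+1)$-Lipschitz functions $\varphi_k$ with $\liminf_k\varphi_k(u_k)\geq1$. Note that
\begin{equation}\label{cones}
\la z_k^*,y\ra\geq\tfrac12\|y\|\quad\text{and}\quad\la z_j^*,y\ra=0\qquad\text{for }y\in K_k,\ j\neq k.
\end{equation}
With $L:=16C(M+2)$, and with suprema over $k\geq2$ and $s=\pm1$, define
\begin{gather*}
p(x):=L\sup_{k,s}\big(\la z_k^*,sx\ra+\tfrac12d(sx,K_k)\big),\qquad\psi_k(x):=L\la z_k^*,x\ra+\varphi_k(x),\\
h(x):=\max\Big\{p(x)-\|x\|,\ \sup_{k,s}\psi_k(sx)\Big\}.
\end{gather*}
As before, $p$ is a continuous seminorm, $h$ is even, positively homogeneous and Lipschitz, and every $x^*\leq p$ belongs to $A_1$.

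Call a pair $(k,s)$ \emph{active} at $x\neq0$ if $\psi_k(sx)>p(x)-\|x\|$. In this case
\[
\tfrac L2\,d(sx,K_k)<\varphi_k(sx)+\|x\|\leq(M+2)\|x\|,
\]
so $\|sx-y\|<\|x\|/(8C)$ for some $y\in K_k$. By \eqref{cones},
\begin{equation}\label{active}
\la z_k^*,sx\ra\geq\big(\tfrac7{16}-\tfrac18\big)\|x\|>\tfrac14\|x\|\qquad\text{and}\qquad|\la z_j^*,x\ra|\leq\tfrac18\|x\|\quad\text{for }j\neq k.
\end{equation}
Hence at most one pair is active at $x$, and $h(x)$ equals either $p(x)-\|x\|$ or one of the numbers $\psi_k(sx)$. Since $L/2\geq M$, property \eqref{zero} follows as in the proof of Theorem \ref{lower}: take $x^*\in\partial p(x)$ in the first case, and $x^*:=s(Lz_k^*+a)$ with $a\in\partial^F_1\varphi_k(sx)$ from Lemma \ref{block}(iii) in the second.

Let $e:=e_{k,i}$. In the supremum defining $p(e)$, the term with index $(k,1)$ equals $\la z_k^*,e\ra$. By \eqref{cones}, all other terms are at most $\|e\|/2\leq\la z_k^*,e\ra$. Thus $p(e)=L\la z_k^*,e\ra$. The pair $(k,1)$ is not active at $e$ by Lemma \ref{block}(i), and no other pair is active by \eqref{active}. So $\sigma_1(e)\leq h(e)+\|e\|=L\la z_k^*,e\ra$. Summing over $i$ gives $\sigma_1(u_k)\leq L\la z_k^*,u_k\ra$, and therefore
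\[
h(u_k)\geq\psi_k(u_k)\geq\sigma_1(u_k)+\varphi_k(u_k).
\]
For $g:=\sigma_1-(1+\eps)\|\cdot\|$ we obtain $A_1\subseteq\partial^-_{\eps+1}g(0)$ and $(g-h)(\pm u_k)\leq-1-\eps-\varphi_k(u_k)$. If $\gamma<\eps+2$, the last number is smaller than $-\gamma$ for large $k$, and Remark \ref{hom}(a) applies.
\end{proof}

\begin{remark}
The functions in Theorems \ref{two}(b), \ref{lower} and \ref{attained} are positively homogeneous and satisfy \eqref{zero}. These three statements therefore hold for the Fr\'echet subdifferential as well. They also disprove the Fr\'echet counterpart of \eqref{exact} for $\eta>0$, in the form which \cite[Remark 13]{BN} attributes to \cite[Theorem 3]{APS}. For that attribution we rely on the description in \cite{BN}.
\end{remark}

The two formulae are combined in \cite[Corollary 10]{BN} to conclude that $\partial^F_\eps f(\ox)=\partial^-_\eps f(\ox)$ for all $\eps\geq0$ if, at $\ox$, $g$ and $h$ are approximately starshaped, $f$ is calm and some $\partial^-_\eta h$ is gap-continuous. This fails in every infinite dimensional space, even for convex Lipschitz functions. The function used below is of the type introduced by Borwein and Fabian \cite{BF}.

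\begin{example}
Let $\dim X=\infty$ and $\eta>0$. By the Josefson-Nissenzweig theorem (see \cite[Chapter XII]{Diestel}), there is a weak$^*$-null sequence of norm-one functionals $x_k^*\in X^*$. Put $g:=0$ and
\[
h(x):=2\eta\sup_{k\geq1}\max\{0,|\la x_k^*,x\ra|-1/k\}.
\]
The function $h$ is even, convex and $2\eta$-Lipschitz. For $u\in S_X$ we have
\[
0\leq h(tu)/t\leq2\eta\sup_{k>1/t}|\la x_k^*,u\ra|\to0\qquad\text{as }t\downarrow0.
\]
Hence $\partial h(0)=\partial^-f(0)=\{0\}$ and $\partial^F_\eta h(0)=\eta\overline B_{X^*}$. If $y^*\in\partial h(x)$, then $y^*/2$ belongs to $\partial^F_\eta h(x)\cap\partial^F_\eta h(0)$, so \eqref{zero} holds.

Suppose that $\partial^F_\gamma f(0)\neq\emptyset$. Adding the defining inequalities at $x$ and $-x$ gives $h(x)\leq\gamma\|x\|+o(\|x\|)$. But $\sup_{\|x\|=t}h(x)=2\eta t$ for all $t>0$. Thus $\partial^F_\gamma f(0)=\emptyset$ for all $\gamma<2\eta$, although $0\in\partial^-f(0)$.
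\end{example}

We end with optimality conditions. Following \cite{BN}, for $\gamma>0$ the point $\ox$ is a \emph{spongiously local $\gamma$-blunt minimizer} of $f$ if $f(x)\geq f(\ox)-\gamma\|x-\ox\|$ on a sponge around $\ox$. By \eqref{easy}, the inclusion $\partial^-_\eta h(\ox)\subseteq\partial^-_\eta g(\ox)$ is necessary for local minimality. We can now say how much it implies in return.

\begin{corollary}
Let $\eta>0$. Suppose that $h$ satisfies $(G_\eta)$, that $f=g-h$ is calm at $\ox$ and that $\partial^-_\eta h(\ox)\subseteq\partial^-_\eta g(\ox)$. Then $\ox$ is a spongiously local $\gamma$-blunt minimizer of $f$ for every $\gamma>2\eta$. If $h$ is finite and continuous near $\ox$, the same holds for every $\gamma>\kappa(X)\eta$. When $\dim X\geq2$, neither threshold can be lowered.
\end{corollary}

\begin{proof}
Theorems \ref{two}(a) and \ref{upper}, with $\eps=0$, give $0\in\partial^-_rf(\ox)$ for $r=2\eta$ and $r=\kappa(X)\eta$, respectively. For $\gamma>r$ and $u\neq0$ we then have $d^-f(\ox;u)>-\gamma\|u\|$. Hence $f(\ox+tv)\geq f(\ox)-\gamma\|tv\|$ for all small $t\geq0$ and all $v$ near $u$, which gives the required sponge.

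For sharpness, let $\gamma$ be below the respective threshold. Take $\eps=0$ in Theorem \ref{two}(b), or $\eps=0$ and $c=\gamma/\eta$ in Theorem \ref{lower}. The proofs of these theorems provide $u\in S_X$ with $f(tu)<-\gamma t$ for all $t>0$, and every sponge around $0$ contains such points $tu$.
\end{proof}

\end{document}
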